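# Riemannian Bilevel Optimization Without Comparison Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Dutta, Cheng and Sra for RF²SA, a fully first-order stochastic method for bilevel problems on Riemannian manifolds. The proof follows one potential, the Lagrangian plus a lower-level optimality gap. Since this potential contains only function values, curvature never enters the estimates, and the minimizer of the Lagrangian need not be tracked. We obtain the same bound for the same algorithm over the whole original range of step sizes. Two of the five original assumptions turn out to be unnecessary.

## 1 Introduction

Let $\mathcal M$ and $\mathcal N$ be complete, connected, finite-dimensional Riemannian manifolds. Our subject is the problem

$$
\min_{x\in\mathcal M}\ F(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathcal N} g(x,y), \tag{P}
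$$

in which $g(x,\cdot)$ is geodesically strongly convex. The gradient of $F$ involves an inverse Hessian of $g$. The method RF²SA of Dutta, Cheng and Sra (2024), henceforth DCS, avoids this Hessian by taking stochastic gradient steps on a Lagrangian with an increasing multiplier. Their main result, Theorem 2, bounds a weighted sum of $\mathbb E\|\operatorname{grad}F(x_k)\|^2$. We derive that bound from Taylor's formula along geodesics.

### 1.1 Related Work

#### Riemannian optimization

Arguments based on the distance to a minimizer require a triangle comparison, which introduces curvature (Zhang and Sra, 2016). Arguments based on decrease of the objective do not (Boumal et al., 2019). We use the second kind, together with the standard analysis of stochastic gradient descent under the Polyak–Łojasiewicz inequality (Karimi et al., 2016).

#### Bilevel optimization

The Euclidean algorithm and theorem are due to Kwon et al. (2023). Shen et al. (2023) study descent on the Lagrangian jointly in $(x,y)$, and Chen et al. (2023, Appendix H) convert joint stationarity into stationarity of $F$. Our Lemma 2 is a manifold version of this conversion. Its proof is a compressed form of the Taylor expansion of Kwon et al., which also appears as Lemma A.2 of DCS.

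Potentials made of an objective plus an optimality gap are familiar from minimax optimization (Yang et al., 2020, 2022). Ying et al. (2026) use such a gap for finite-difference bilevel methods. The potential closest to ours is that of Lee et al. (2026), who study a noiseless Euclidean flow with a fixed multiplier, and its Euler step. In the notation of Section 3, they use

$$
\mathcal L_\lambda^*(x)+w_1\big(\mathcal L_\lambda(x,y)-\mathcal L^*_\lambda(x)\big)+w_2\lambda G(x,z),\qquad \mathcal L_\lambda^*:=\min_y\mathcal L_\lambda,\quad 0<w_1,w_2<1.
$$

Ours is the endpoint $w_1=w_2=1$. There $\mathcal L_\lambda^*$ cancels, and we measure descent by the gradient of $\mathcal L_\lambda$ instead of that of $\mathcal L_\lambda^*$.

#### Riemannian bilevel optimization

Li and Ma (2024) and Han et al. (2024) analyze methods that use second derivatives. For RF²SA, the only earlier analysis we know is that of DCS, which follows Kwon et al. It tracks squared distances to two moving minimizers through eight lemmas and five propositions. These require Lipschitz bounds for $\operatorname{grad}F$ and for the derivatives of both minimizers. They also produce curvature factors $\sqrt{|\kappa|}\,d/\tanh(\sqrt{|\kappa|}\,d)$, which a closing note treats as negligible.

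### 1.2 Main Contributions

Our contribution is a simpler proof of the DCS theorem (Theorem 2 below), which has the following consequence.

**Theorem 1 (Informal).** *With suitable step sizes, an iterate $x_R$ chosen uniformly from the first $K$ has $\mathbb E\|\operatorname{grad}F(x_R)\|^2$ of order*

1. *$\tilde O(K^{-2/7})$ when both gradient oracles are noisy;*
2. *$\tilde O(K^{-2/5})$ when the oracle for $g$ is exact;*
3. *$\tilde O(K^{-2/3})$ when both oracles are exact.*

The argument has three features.

- **One cancellation.** The inner loop lowers the potential by a multiple of a single gap. The updates of $x$ and of the multiplier give back at most that multiple.
- **No curvature terms.** Each estimate takes place along a single geodesic.
- **Fewer hypotheses.** We need neither bounded $x$-gradients nor a Hessian of $f$ (Assumptions 4 and 5 of DCS). Smoothness constants for $F$, $y^*$ and the minimizer of the Lagrangian never appear.

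## 2 Mathematical Background

### 2.1 Some Facts from Riemannian Geometry

Products carry the product metric. A $C^1$ function $h$ is *$L$-smooth* if, along every geodesic, its parallel-transported gradient is $L$-Lipschitz in arc length. By subdivision, it is enough to check minimizing geodesics. For $C^2$ functions the condition means $\|\operatorname{Hess}h\|\le L$. Integration along $t\mapsto\operatorname{Exp}_p(tv)$ gives

$$
\big|h(\operatorname{Exp}_pv)-h(p)-\langle\operatorname{grad}h(p),v\rangle\big|\le\tfrac L2\|v\|^2. \tag{2.1}
$$

Taking $v=-\operatorname{grad}h(p)/L$ yields

$$
\|\operatorname{grad}h(p)\|^2\le 2L\,(h(p)-\inf h). \tag{2.2}
$$

The function $h$ is *$m$-strongly convex* if, for all $p$ and $v$,

$$
h(\operatorname{Exp}_pv)\ge h(p)+\langle\operatorname{grad}h(p),v\rangle+\tfrac m2\|v\|^2. \tag{2.3}
$$

By the Hopf–Rinow theorem, closed balls are compact and any two points are joined by a minimizing geodesic. Hence such an $h$ has a minimizer $p^*$, which is its only critical point, and

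$$
\tfrac m2\,d(p,p^*)^2\le h(p)-h(p^*)\le\tfrac1{2m}\|\operatorname{grad}h(p)\|^2. \tag{2.4}
$$

The first inequality is (2.3) at $p^*$. The second follows by minimizing both sides of (2.3) over $v$.

### 2.2 Main Definitions and Assumptions

We assume $F^*:=\inf F>-\infty$ and retain the first three assumptions of DCS, writing $\ell=l_{g,1}$ and $\mu=\mu_g$. As in their proofs, regularity is understood jointly in $(x,y)$.

**Assumption 1.** The function $f$ is $l_{f,1}$-smooth, $g$ is $\ell$-smooth, and $\|\operatorname{grad}_yf\|\le l_{f,0}$.

**Assumption 2.** Each $g(x,\cdot)$ is $\mu$-strongly convex, where $0<\mu\le\ell$. The function $g$ is $C^2$, and its Hessian is $l_{g,2}$-Lipschitz under parallel transport.

**Assumption 3.** Conditionally on all earlier updates, the sampled gradients $\widehat{\operatorname{grad}}f$ and $\widehat{\operatorname{grad}}g$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_g^2$.

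### 2.3 The Hypergradient

The implicit function theorem, applied to $\operatorname{grad}_yg=0$, shows that $y^*$ is $C^1$ and that its differential satisfies $\|Dy^*\|\le\ell/\mu$. Fix any constant

$$
l_*\ge1+\sup_x\|Dy^*(x)\|,
$$

for example $l_*=1+\ell/\mu$. At a given $x$, put $Su=(u,Dy^*(x)u)$, so that $\|S\|\le l_*$. Let $g^*(x)=g(x,y^*(x))$. The chain rule gives

$$
\operatorname{grad}F(x)=S^{\top}\operatorname{grad}f(x,y^*(x)),\qquad
\operatorname{grad}g(x,y^*(x))=(\operatorname{grad}g^*(x),0), \tag{2.5}
$$

where $S^\top$ is the adjoint of $S$. Differentiating the second identity covariantly in the direction $u$, we get

$$
HSu=(\operatorname{Hess}g^*(x)\,u,\,0),\qquad H:=\operatorname{Hess}g(x,y^*(x)). \tag{2.6}
$$

## 3 The Algorithm and Its Step Sizes

### 3.1 Algorithm

The lower-level gap and the Lagrangian are

$$
G(x,y)=g(x,y)-g^*(x)\ge0,\qquad \mathcal L_\lambda(x,y)=f(x,y)+\lambda G(x,y).
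$$

RF²SA descends on $\mathcal L_\lambda$, with an auxiliary point $z$ standing in for $y^*(x)$.

> **Algorithm 1 (RF²SA, from DCS).** Fix $x_0,y_0,z_0$, an integer $T\ge1$, positive numbers $\lambda_0,\xi,\alpha_k,\gamma_k$, and increments $\delta_k\ge0$. For $k=0,1,\dots$:
>
> 1. Starting from $(y,z)=(y_k,z_k)$, repeat $T$ times
> $$z\leftarrow\operatorname{Exp}_z\big(-\gamma_k\widehat{\operatorname{grad}}_yg(x_k,z)\big),$$
> $$y\leftarrow\operatorname{Exp}_y\big(-\alpha_k[\widehat{\operatorname{grad}}_yf(x_k,y)+\lambda_k\widehat{\operatorname{grad}}_yg(x_k,y)]\big).$$
> Call the result $(y_{k+1},z_{k+1})$.
> 2. Set $x_{k+1}=\operatorname{Exp}_{x_k}(-\xi\alpha_k\hat q_k)$ and $\lambda_{k+1}=\lambda_k+\delta_k$, where
> $$\hat q_k=\widehat{\operatorname{grad}}_xf(x_k,y_{k+1})+\lambda_k\big[\widehat{\operatorname{grad}}_xg(x_k,y_{k+1})-\widehat{\operatorname{grad}}_xg(x_k,z_{k+1})\big].$$

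Our potential $V_\lambda$ and its gap $\Delta_\lambda$ are the following functions of $(x,y,z)$:

$$
W=G(x,y)+G(x,z),\qquad V_\lambda=f(x,y)+\lambda W,\qquad \Delta_\lambda=V_\lambda-\min_{y,z}V_\lambda .
$$

Thus $\Delta_\lambda$ is a sum of two nonnegative terms,

$$
\Delta_\lambda=\big(\mathcal L_\lambda(x,y)-\min\mathcal L_\lambda(x,\cdot)\big)+\lambda G(x,z). \tag{3.1}
$$

We use three constants:

$$
\Lambda=2\ell l_*,\qquad B=\frac{l_{f,0}^2}{\mu},\qquad C=\frac{2l_{f,0}}{\mu}\Big(l_{f,1}+\frac{l_{f,0}\,l_{g,2}}{\mu}\Big).
$$

The next two lemmas hold for every positive $\lambda\ge2l_{f,1}/\mu$ and are proved in Appendix A.

**Lemma 1.**

*(a) The functions $\mathcal L_\lambda(x,\cdot)$ and $\lambda G(x,\cdot)$ are $2\lambda\ell$-smooth and $(\lambda\mu/2)$-strongly convex.*

*(b) As functions of $x$, $G$ is $\Lambda$-smooth, $W$ is $2\Lambda$-smooth, and $V_\lambda$ is $3\lambda\Lambda$-smooth.*

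*(c) We have $V_\lambda\ge F^*-B/\lambda$ and $\lambda W\le2\Delta_\lambda+2B/\lambda$.*

**Lemma 2.** *For all $(x,y)$, with the gradient of $\mathcal L_\lambda$ taken in both variables,*

$$
\|\operatorname{grad}F(x)\|\le l_*\Big(\frac{6\ell}{\mu}\,\|\operatorname{grad}\mathcal L_\lambda(x,y)\|+\frac C\lambda\Big).
$$

### 3.2 Step-Size Conditions

With $\beta_k=\alpha_k\lambda_k$, we require for all $k$ that

$$
\lambda_0\ge\frac{2l_{f,1}}\mu,\qquad
\beta_k\le\gamma_k\le\min\Big(\frac1{4\ell},\frac1{4T\mu}\Big),\qquad
\frac\xi T\le\frac{\mu}{32\,\ell l_*},\qquad
\frac{\delta_k}{\lambda_k}\le\frac{T\mu\beta_k}{16}. \tag{3.2}
$$

In terms of $\theta_k:=T\mu\beta_k$, which measures the progress of one inner loop, these conditions give

$$
\theta_k\le\frac14,\qquad \xi\beta_k\Lambda\le\frac{\theta_k}{16},\qquad\frac{\delta_k}{\lambda_k}\le\frac{\theta_k}{16}. \tag{3.3}
$$

The hypotheses of DCS imply (3.2) when their unspecified constant $c_\xi$ is $1/32$. The first, second and fourth conditions are theirs. For the third, they assume in particular that $\xi/T<c_\xi\mu/(\ell\, l_{*,0}^2)$, where $l_{*,0}-1$ is a common Lipschitz constant for the minimizers $y^*_\lambda(x)$ of $\mathcal L_\lambda(x,\cdot)$. By (A.1) below, $y_\lambda^*\to y^*$ pointwise as $\lambda\to\infty$. We may therefore take $l_*=l_{*,0}\ge1$.

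## 4 Non-Asymptotic Convergence Analysis

**Theorem 2.** *Under Assumptions 1–3 and (3.2), Algorithm 1 satisfies, for every $K\ge1$,*

$$
\begin{aligned}
\sum_{k<K}\xi\alpha_k\,\mathbb E\|\operatorname{grad}F(x_k)\|^2
\le{}& C_1\sum_{k<K}\xi\alpha_k\lambda_k^{-2}+2C_2\sigma_f^2\sum_{k<K}\alpha_k^2\lambda_k\\
&+8C_2\sigma_g^2\sum_{k<K}\gamma_k^2\lambda_k+C_3 .
\end{aligned} \tag{4.1}
$$

*Here, with $A=(12\,l_*\ell/\mu)^2$,*

$$
C_1=2l_*^2C^2,\qquad C_2=A(3T\ell+2\xi^2\Lambda),\qquad C_3=A\Big(V_{\lambda_0}(x_0,y_0,z_0)-F^*+\frac{9B}{\lambda_0}\Big).
$$

This is inequality (4.2) of DCS with explicit constants. As in their proof, the noise coefficients depend on $T$ and $\xi$, and the last constant depends on the initialization. Appendix B contains the proof.

**Remark (Alexandrov spaces).** DCS phrase their theorem for Alexandrov spaces of bounded curvature in which their assumptions hold. By Nikolaev's theorem, a locally compact length space without boundary, with curvature bounded above and below, has a $C^{3}$ atlas in which its distance comes from a $C^{1}$ Riemannian metric. Its geodesics are also extendable (Berestovskij and Nikolaev, 1993; see Kapovitch and Lytchak, 2021, §§1.2 and 2.2). Shortest curves of a $C^1$ metric are $C^2$ and solve the geodesic equation (see Sämann and Steinbauer, 2017). Our proof differentiates neither the connection nor the exponential map. It therefore applies unchanged to complete spaces of this kind, with geodesics understood as locally shortest curves.

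To obtain rates, take $\xi=1$, $T\ge32\,\ell l_*/\mu$, $k_0\ge4T\ell/\mu$ and $\lambda_0\ge2l_{f,1}/\mu$. With $\tau_k=1+k/k_0$, the schedule of DCS reads

$$
\alpha_k=\frac{\tau_k^{-a}}{2\lambda_0\mu k_0},\qquad
\gamma_k=\frac{\tau_k^{-c}}{\mu k_0},\qquad
\delta_k=\min\Big(\frac{T\mu}{16}\alpha_k\lambda_k^2,\ \frac{\gamma_k}{2\alpha_k}-\lambda_k\Big). \tag{4.2}
$$

**Corollary 3.** *Suppose Assumptions 1–3 hold and the schedule is (4.2). Let $K\ge2$, and let $R$ be uniform on $\{0,\dots,K-1\}$, independently of the run. Then $\mathbb E\|\operatorname{grad}F(x_R)\|^2$ is*

*(a) $O(K^{-2/7}\log K)$ for $(a,c)=(5/7,4/7)$;*

*(b) $O(K^{-2/5}\log K)$ for $(a,c)=(3/5,2/5)$, if $\sigma_g=0$;*

*(c) $O(K^{-2/3}\log K)$ for $(a,c)=(1/3,0)$, if $\sigma_f=\sigma_g=0$.*

## 5 Limitations and Future Work

We have not optimized the dependence of the constants on $\ell/\mu$. The assumptions are global, as in DCS, and a version on geodesically convex subsets would be useful. We make no claim for singular spaces with only a one-sided curvature bound, where the Levi-Civita Hessians in the assumptions of DCS are undefined.

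The rates concern a random iterate. DCS write the last iterate $x_K$ in their informal Theorem 1 and in Corollary 3(c), but that form is false in general. Take $\mathcal M=\mathcal N=\mathbb R$, exact gradients, $x_0=0$, and

$$
g(x,y)=\frac{y^2}2,\qquad f(x,y)=-\int_0^x\varphi,\qquad\varphi(x)=\sum_{n\ge1}n^{-2}e^{-(x-2^n)^2}.
$$

All their assumptions hold, since $\varphi$ is integrable and $\varphi,\varphi',\varphi''$ are bounded. Each schedule in Corollary 3 gives $x_{k+1}=x_k+\alpha_k\varphi(x_k)$. Since $\varphi>0$ and $\sum\alpha_k=\infty$, the iterates increase to infinity, with steps tending to zero.

For large $n$, the first $K$ with $x_K\ge2^n$ therefore has $x_K\le2^n+1$, so that $|F'(x_K)|\ge1/(en^2)$. Also $2^n\le K\alpha_0\sup\varphi$. Hence $|F'(x_K)|^2\ge\mathrm{const}\cdot(\log K)^{-4}$ for infinitely many $K$. The example does not affect their Theorem 2.

## 6 Conclusion

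The convergence bound for RF²SA follows from the descent inequality (2.1), applied to one potential, and a Taylor expansion relating the Lagrangian to $F$. The proof is the same on a curved manifold as in Euclidean space.

## Appendix A. Proofs of Lemmas 1 and 2

Throughout this appendix, $y^*=y^*(x)$ and $d=d(y,y^*)$. Recall that $l_{f,1}\le\lambda\mu/2$ and $\mu\le\ell$.

### A.1 Proof of Lemma 1

(a) The claim for $\lambda G$ is immediate. By (2.1) and (2.3), adding $f$ changes the smoothness and strong convexity constants by at most $l_{f,1}\le\lambda\mu/2$.

(b) By (2.6), $g^*$ is $\ell l_*$-smooth. Hence $G(\cdot,y)$ has smoothness constant $\ell+\ell l_*\le\Lambda$. The other claims follow by addition, using $l_{f,1}\le\lambda\Lambda$.

(c) The bound on $\operatorname{grad}_yf$, Young's inequality and (2.4) give

$$
F(x)-f(x,y)\le l_{f,0}\,d\le\frac{\lambda\mu}4d^2+\frac B\lambda\le\frac\lambda2W+\frac B\lambda .
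$$

Thus $V_\lambda-F(x)\ge\lambda W/2-B/\lambda$, which gives the first claim. The second follows because $F(x)=V_\lambda(x,y^*,y^*)$, so that $\Delta_\lambda\ge V_\lambda-F(x)$. ∎

### A.2 Proof of Lemma 2

Let $\varepsilon=\|\operatorname{grad}\mathcal L_\lambda(x,y)\|$. By (2.4),

$$
\lambda\mu d\le\lambda\|\operatorname{grad}_yg(x,y)\|\le\|\operatorname{grad}_y\mathcal L_\lambda(x,y)\|+l_{f,0}\le\varepsilon+l_{f,0}. \tag{A.1}
$$

Write $y=\operatorname{Exp}_{y^*}v$ with $\|v\|=d$. Let $P$ be parallel transport from $(x,y)$ back to $(x,y^*)$ along this geodesic. It is the identity on $T_x\mathcal M$, so (2.5) gives

$$
\begin{aligned}
P\operatorname{grad}\mathcal L_\lambda(x,y)
&=P\operatorname{grad}f(x,y)+\lambda\big(P\operatorname{grad}g(x,y)-\operatorname{grad}g(x,y^*)\big)\\
&=\operatorname{grad}f(x,y^*)+\lambda H(0,v)+r,
\end{aligned}
$$

where the last line defines $r$. The difference in parentheses is $\int_0^1H_t(0,v)\,dt$, where $H_t$ is the Hessian of $g$ at $(x,\operatorname{Exp}_{y^*}tv)$, transported to $(x,y^*)$. Since $\|H_t-H\|\le\min(l_{g,2}td,\,2\ell)$,

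$$
\|r\|\le l_{f,1}d+\lambda\min\big(\tfrac12l_{g,2}d^2,\ 2\ell d\big).
$$

Now apply $S^\top$. By (2.6) and the symmetry of $H$, we have $S^\top H(0,v)=0$. Hence (2.5) yields

$$
\|\operatorname{grad}F(x)\|\le l_*(\varepsilon+\|r\|).
$$

If $\varepsilon\le l_{f,0}$, then (A.1) gives $d\le2l_{f,0}/(\lambda\mu)$, and the first entry of the minimum gives $\|r\|\le C/\lambda$. Otherwise $d\le2\varepsilon/(\lambda\mu)$, and the second entry gives $\|r\|\le(1+4\ell/\mu)\varepsilon$. In both cases $\varepsilon+\|r\|\le6\ell\varepsilon/\mu+C/\lambda$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

Fix $k$ and drop the index from $\alpha,\beta,\gamma,\delta,\lambda,\theta$. Put $V_k=V_{\lambda_k}(x_k,y_k,z_k)$. Let $\bar V$, $\bar W$ and $\bar\Delta$ be the values of $V_\lambda$, $W$ and $\Delta_\lambda$ at the intermediate point $(x_k,y_{k+1},z_{k+1})$. Write $\mathbb E_k$ and $\bar{\mathbb E}_k$ for expectation conditional on the history before and after the inner loop, respectively.

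Set

$$
s=s_k=\alpha\sigma_f+2\gamma\sigma_g .
$$

By $\beta\le\gamma$ and the triangle inequality in $L^2$, the tangent vector of each $y$-step or $z$-step has conditional variance at most $s^2$. That of the $x$-step has conditional variance at most $\xi^2s^2$.

### B.1 Descent in $y$ and $z$

**Proposition 1.** $\ \mathbb E_k\big[\bar V+\tfrac\theta2\bar\Delta\big]\le V_k+3T\ell\lambda s^2$.

*Proof.* Each inner update follows a tangent vector with mean $-\eta\operatorname{grad}h$. For $y$ we have $h=\mathcal L_\lambda(x_k,\cdot)$ and $\eta=\alpha$. For $z$ we have $h=\lambda G(x_k,\cdot)$ and $\eta=\gamma/\lambda$. In both cases $\alpha\le\eta\le1/(4\lambda\ell)$. By Lemma 1(a), (2.1) and (2.4), the conditional expected change of $h$ in one step is at most

$$
\begin{aligned}
-\eta(1-\lambda\ell\eta)\|\operatorname{grad}h\|^2+\lambda\ell s^2
&\le-\frac\alpha2\|\operatorname{grad}h\|^2+\lambda\ell s^2\\
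&\le-\frac{\mu\beta}2(h-\min h)+\lambda\ell s^2 .
\end{aligned}
$$

Iterate $T$ times and add the two cases. By (3.1),

$$
\mathbb E_k\bar\Delta\le e^{-\theta/2}\Delta_\lambda(x_k,y_k,z_k)+2T\ell\lambda s^2 .
$$

Multiply by $1+\theta/2$, which is at most both $e^{\theta/2}$ and $3/2$. Then add $\min_{y,z}V_\lambda(x_k,y,z)$ to both sides. ∎

### B.2 The Update of $x$ and $\lambda$

**Proposition 2.** *With $\varepsilon_k=\|\operatorname{grad}\mathcal L_\lambda(x_k,y_{k+1})\|$,*

$$
\bar{\mathbb E}_kV_{k+1}\le\bar V+\frac\theta2\bar\Delta-\frac{\xi\alpha}2\varepsilon_k^2+\frac{4B\delta}{\lambda^2}+2\xi^2\Lambda\lambda s^2 .
$$

*Proof.* Hold $y_{k+1}$ and $z_{k+1}$ fixed, and put

$$
\eta=\xi\alpha,\qquad v=-\eta\hat q_k,\qquad p=\operatorname{grad}_x\mathcal L_\lambda(x_k,y_{k+1}),\qquad w=\lambda\operatorname{grad}_xG(x_k,z_{k+1}).
$$

At $x_k$ we have

$$
\operatorname{grad}_xV_\lambda=p+w,\qquad\bar{\mathbb E}_kv=-\eta(p-w). \tag{B.1}
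$$

Since $W$ is nonnegative and $2\Lambda$-smooth in $x$, (2.1) and (2.2) give

$$
W(x_{k+1})\le\bar W+2\sqrt{\Lambda\bar W}\,\|v\|+\Lambda\|v\|^2\le2\bar W+2\Lambda\|v\|^2 .
$$

Now $V_{k+1}=V_\lambda(x_{k+1})+\delta W(x_{k+1})$. Apply (2.1) to $V_\lambda$, which is $3\lambda\Lambda$-smooth, and use $\delta\le\lambda/4$:

$$
V_{k+1}\le\bar V+\langle p+w,v\rangle+2\lambda\Lambda\|v\|^2+2\delta\bar W .
$$

By (B.1), the inner product has mean $-\eta(\|p\|^2-\|w\|^2)$, and

$$
\bar{\mathbb E}_k\|v\|^2\le2\eta^2(\|p\|^2+\|w\|^2)+\xi^2s^2.
$$

Since $4\eta\lambda\Lambda\le1/2$ by (3.3), it follows that

$$
\bar{\mathbb E}_kV_{k+1}\le\bar V-\frac\eta2\|p\|^2+\frac{3\eta}2\|w\|^2+2\delta\bar W+2\xi^2\Lambda\lambda s^2 . \tag{B.2}
$$

Lemma 1, (2.2) and (3.1) bound the error terms by the same gap:

$$
\begin{aligned}
\|w\|^2&\le2\lambda^2\Lambda\,G(x_k,z_{k+1})\le2\lambda\Lambda\bar\Delta,\\
\varepsilon_k^2-\|p\|^2&=\|\operatorname{grad}_y\mathcal L_\lambda(x_k,y_{k+1})\|^2\le4\lambda\ell\bar\Delta\le2\lambda\Lambda\bar\Delta,\\
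2\delta\bar W&\le4(\delta/\lambda)\bar\Delta+4B\delta/\lambda^2 .
\end{aligned}
$$

After substitution in (B.2), the coefficient of $\bar\Delta$ is $4\eta\lambda\Lambda+4\delta/\lambda$. By (3.3), this is at most $\theta/2$. ∎

### B.3 Proof of Theorem 2

Combining the two propositions eliminates $\bar\Delta$:

$$
\mathbb E_kV_{k+1}+\frac{\xi\alpha_k}2\,\mathbb E_k\varepsilon_k^2\le V_k+\frac{4B\delta_k}{\lambda_k^2}+(3T\ell+2\xi^2\Lambda)\lambda_ks_k^2 .
$$

Lemma 1(c) gives $V_k\ge F^*-B/\lambda_0$ for all $k$, so by induction every term is integrable. Since $\lambda_{k+1}\le2\lambda_k$,

$$
\sum_k\frac{\delta_k}{\lambda_k^2}\le2\sum_k\Big(\frac1{\lambda_k}-\frac1{\lambda_{k+1}}\Big)\le\frac2{\lambda_0}.
$$

Taking expectations and summing over $k<K$, we obtain

$$
\frac12\sum_{k<K}\xi\alpha_k\mathbb E\varepsilon_k^2\le V_0-F^*+\frac{9B}{\lambda_0}+(3T\ell+2\xi^2\Lambda)\sum_{k<K}\lambda_ks_k^2 .
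$$

Lemma 2 at $(x_k,y_{k+1})$ gives $\|\operatorname{grad}F(x_k)\|^2\le\frac A2\varepsilon_k^2+C_1\lambda_k^{-2}$. Together with $s_k^2\le2\alpha_k^2\sigma_f^2+8\gamma_k^2\sigma_g^2$, this proves (4.1). ∎

### B.4 Proof of Corollary 3

Let $b=a-c\in(0,1/3]$, so that $\gamma_k/(2\alpha_k)=\lambda_0\tau_k^b$. We show by induction that $\lambda_{k+1}=\lambda_0\tau_k^b$. This holds for $k=0$, since $\delta_0=0$. If $k\ge1$ and $\lambda_k=\lambda_0\tau_{k-1}^b$, then $\tau_k\le2\tau_{k-1}$ and $T\ge32$ give

$$
\frac{\lambda_0\tau_k^b-\lambda_k}{\lambda_k}\le\frac b{k_0\tau_{k-1}}\le\frac1{k_0\tau_k}\le\frac{T\tau_k^{-a}}{32k_0}\le\frac{T\mu\alpha_k\lambda_k}{16}.
$$

The minimum in (4.2) is thus attained by its second entry, which completes the induction.

It follows that $\delta_k\ge0$ and $\frac12\lambda_0\tau_k^b\le\lambda_k\le\lambda_0\tau_k^b$. In particular $\beta_k\le\gamma_k\le1/(4T\ell)$, and (3.2) holds. Since $\alpha_k$ decreases, Theorem 2 gives

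$$
K^{1-a}\,\mathbb E\|\operatorname{grad}F(x_R)\|^2
=O\Big(1+\sum_{k<K}\big[\tau_k^{-(3a-2c)}+\sigma_f^2\tau_k^{-(a+c)}+\sigma_g^2\tau_k^{-(3c-a)}\big]\Big).
$$

In each of the three cases, every summand with a nonzero coefficient is $O(1/\tau_k)$. The right side is therefore $O(\log K)$. ∎
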